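\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}

\title{An elementary proof of the convergence rate of the extended Lasso
under adversarial contamination of outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear regression with Gaussian inputs when an adversary alters
$o$ of the $n$ outputs. Following \citet{DT19}, \citet{SF20a} showed that the
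estimation error of the extended Lasso is of order
$\sqrt{s\log d/n}+(o/n)\sqrt{\log n\log(n/o)}$. We give a short, self-contained
proof of their theorem, for the same tuning parameters and under weaker
conditions. The proof bounds the contribution of each observation from below by
a multiple of an absolute value, with a slope equal in order to the target
error. This removes the need for a preliminary error bound, for localization,
and for counting large residuals. The probabilistic part uses only scalar tail
bounds, union bounds and Maurey's sampling argument.
\end{abstract}

\tableofcontents

\section{Introduction}

Let the outputs of a high dimensional linear model be observed as
\begin{align*}
y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n.
\end{align*}
The inputs $X_i\sim\mathcal N(0,\Sigma)$ in $\R^d$, $d\ge3$, and the noises
$\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are all independent. The
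coefficient vector $\beta^*$ has at most $s\ge1$ non-zero entries. The
contamination $\theta^*$ has at most $o$ non-zero entries, $1\le o\le n$, and an
adversary may choose their positions and values after seeing the inputs and the
noises. Write $Y=(y_i)$ and $\xi=(\xi_i)$, and let $X$ be the matrix with rows
$X_i^\top$. The extended Lasso of \citet{NT13} adds the contamination to the
unknowns of the Lasso \citep{Tib96}:
\begin{align}\label{e:lasso}
(\hat\beta,\hat\theta)\in\argmin_{(\beta,\theta)\in\R^d\times\R^n}
\left\{\frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|_2^2
+\lambda_s\|\beta\|_1+\lambda_o\|\theta\|_1\right\}.
\end{align}
Equivalently, $\hat\beta$ is an $\ell_1$-penalized Huber estimator with
threshold $\tau=\lambda_o\sqrt n$ \citep{SO11}.

\citet{NT13} obtained the rate $\sqrt{s\log d/n}+\sqrt{o\log n/n}$.
\citet{DT19} reduced the second term to $o/n$ up to logarithmic factors, which
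nearly matches the minimax rate under Huber's contamination \citep{Gao20}.
\citet{SF20a} gave a different proof of the rate
\begin{align}\label{e:rate}
r_{n,d,s,o}=\sqrt{\frac{s\log d}{n}}+\frac on\sqrt{\log n\,\log\frac no},
\end{align}
which they also attribute to \citet{DT19}. Both proofs have two stages. They
bound the joint error of $(\hat\beta,\hat\theta)$ at the slower rate, and then
use that bound to improve the error of $\hat\beta$. Both rest on three uniform
inequalities for $X$: the transfer principle, the incoherence property and the
augmented transfer principle. These come from Gaussian comparison, Gaussian
concentration and peeling. \citet{SF20a} also estimate the number $C_{cut}$ of
uncontaminated residuals beyond the threshold, and treat $C_{cut}\le o$ and
$C_{cut}>o$ separately.

This paper proves the theorem of \citet{SF20a} in one stage, without any of these
tools. A scalar inequality (Lemma~\ref{l:scalar}) reduces the problem to a lower
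bound on $\|Xv\|_1$ and an upper bound on the sum of the $o$ largest
$|X_i^\top v|$. Each of the two bounds follows from one union bound and Jensen's
inequality.

The problem has since been studied in two directions. \citet{Tho20} and
\citet{MNW22} extended the approach of \citet{DT19} to sorted $\ell_1$ penalties
and sub-Gaussian inputs. \citet{Chi20} and \citet{SF20b,SF25} localized the Huber
loss around $\beta^*$ and controlled it there by empirical process theory; in
the first of these papers the positions of the outliers do not depend on the
data. The localized analyses allow heavy-tailed noises, and they improve on
\eqref{e:rate} when $\tau$ is of order $\sigma$. However, their penalty levels
and error bounds are proportional to $\tau$. For the threshold of order
$\sigma\sqrt{\log n}$ considered here, they have an extra factor $\sqrt{\log n}$
in the first term.

Several of our ingredients are known. The sampling argument is due to Maurey
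\citep{Pis81}. \citet[Lemma~5.1]{Oli13} used it to carry lower bounds on
quadratic forms from sparse vectors to all vectors, and we follow his idea; see
also \citet{RZ11}. Proposition~\ref{p:upper} is a form of the incoherence
property of \citet{DT19} for sign vectors. Comparing $\|Xv\|_1$ with its
contaminated part is the usual way to analyze least absolute deviations; see
\citet{KP18} and, for recent work, \citet{DGKPX26}. \citet{KL26} compared the
Huber loss with $\tau|t|$ in system identification, and obtained an error of
order $\tau$ under adversarial attacks. The point of our argument is to use a
smaller slope, of the order of the target error. The use of the restricted
eigenvalue condition is as in \citet{BRT09}.

Section~\ref{s:main} states the main theorem and explains the proof.
Section~\ref{s:prelim} contains three elementary lemmas.
Section~\ref{s:design} proves the two bounds on $Xv$.
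Section~\ref{s:proof} derives a general error bound and deduces the main theorem
from it.

\section{Main theorem and outline of proof}\label{s:main}

\subsection{Main theorem}

Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$ and $\rho^2=\max_j\Sigma_{jj}$. The
vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere.

\begin{definition}[Restricted eigenvalue condition]
For $\kappa>0$, the condition $\mathrm{RE}(s,5,\kappa)$ on $\Sigma$ means that
$\kappa\|v_J\|_2\le\|v\|_\Sigma$ whenever $\#J\le s$ and
$\|v_{J^c}\|_1\le5\|v_J\|_1$.
\end{definition}

The matrix $\Sigma$ may be singular. To state the theorem with the tuning
parameters of \citet{SF20a}, put
\begin{gather*}
c_\kappa=\frac6\kappa+1,\qquad
b_1=\sqrt{\frac2n}\left(4.8+\sqrt{\log\frac{81}\delta}\right),\qquad
M=\sqrt{\frac s{\kappa^2}+\frac{6.25\,o\lambda_o^2}{\lambda_s^2}},\\
g(o)=b_1+1.2c_\kappa\sqrt{\frac{2\rho^2s\log d}n}
+4.8\sqrt e\sqrt{\frac on}\sqrt{4+\log\frac no}.
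\end{gather*}

\begin{theorem}\label{t:main}
Assume $\mathrm{RE}(s,5,\kappa)$, $\delta\in(0,1/7]$ and $b_1<1/4$. Fix a
numerical constant $C_{\lambda_o}\ge2$, and let the tuning parameters satisfy
\begin{gather}
\lambda_o\ge C_{\lambda_o}\sigma\sqrt{\frac{2\log(n/\delta)}n},\qquad
\lambda_s\ge4\rho\sigma\sqrt{\frac{2\log(d/\delta)}n}
+\frac8{\sqrt3}\sqrt{\frac os}\,g(o)\lambda_o,\label{e:tuning}\\
8\max\left(3.6\sqrt{\frac{2\rho^2\log d}n},\
2.4\frac{\lambda_s}{\lambda_o}\sqrt{\frac{2\log n}n}\right)M\le0.45.
\label{e:size}
\end{gather}
Then, with probability at least $1-5\delta$, every solution of \eqref{e:lasso}
satisfies
\begin{align}\label{e:bound1}
\|\beta^*-\hat\beta\|_\Sigma\le3c_\kappa\sqrt s\,\lambda_s.
\end{align}
If both inequalities in \eqref{e:tuning} are equalities, then on the same event
\begin{align}\label{e:bound2}
\|\beta^*-\hat\beta\|_\Sigma\le C_{\delta,\kappa,\rho,\sigma}\,r_{n,d,s,o},
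\end{align}
where $C_{\delta,\kappa,\rho,\sigma}$ depends only on $\delta,\kappa,\rho,\sigma$.
\end{theorem}

\begin{remark}
Theorem~\ref{t:main} contains the main theorem of \citet{SF20a}, which is their
Theorem~2.1, stated in full as their Theorem~7.2. The lower bound on $\lambda_s$
in \eqref{e:tuning} is their $(4\sqrt2/\sqrt3)C_{\lambda_s}\lambda_o$ written
out. They assume \eqref{e:size} with $0.45$ replaced by
\begin{align*}
C_{n,\delta}=\sqrt{a_1^2+b_1+1/4}-\sqrt{2(b_1+1/4)},
\end{align*}
where $3/4<a_1<1$. Since $\sqrt{1+x}-\sqrt{2x}$ is decreasing,
$C_{n,\delta}\le(\sqrt5-\sqrt2)/2<0.45$. Our other assumptions are among theirs,
and their probability is $1-7\delta$. Their general Theorem~7.1 also follows,
because both of its bounds are at least $(32/9)c_\kappa\sqrt s\,\lambda_s$.
\end{remark}

\subsection{Outline of the proof of the main theorem}

Like \citet{DT19} and \citet{SF20a}, we start from the first-order conditions.
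Let
\begin{align*}
\tau=\lambda_o\sqrt n,\qquad \psi(x)=\max\{-\tau,\min(x,\tau)\},\qquad
\hat\psi=Y-X\hat\beta-\sqrt n\,\hat\theta.
\end{align*}
Let $S$ and $I_o$ be the supports of $\beta^*$ and $\theta^*$, and let
$v=\beta^*-\hat\beta$. Minimization of \eqref{e:lasso} in $\theta$ is soft
thresholding, so that
\begin{align}\label{e:residual}
\hat\psi_i=\psi(y_i-X_i^\top\hat\beta)
=\psi(\xi_i+X_i^\top v+\sqrt n\,\theta_i^*).
\end{align}
Minimization in $\beta$ shows that $X^\top\hat\psi/n$ is a subgradient of
$\lambda_s\|\cdot\|_1$ at $\hat\beta$. Therefore
\begin{align}\label{e:basic}
\frac1n\hat\psi^\top Xv\le\lambda_s(\|\beta^*\|_1-\|\hat\beta\|_1)
\le\lambda_s(\|v_S\|_1-\|v_{S^c}\|_1).
\end{align}

For the ordinary Lasso, the left-hand side grows like $\|v\|_\Sigma^2$. Here
$\psi$ is bounded, so a quadratic lower bound can hold only for small $v$. This
is why a direct analysis of \eqref{e:basic} has required a preliminary bound or
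localization. We use a tangent line of the quadratic in its place. For any
$0\le a\le\tau/2$, the left-hand side of \eqref{e:basic} is at least
\begin{align*}
\frac an\|Xv\|_1-\frac{a^2}4+\frac1n\xi^\top Xv
-\frac{2\tau}n\sum_{i\in I_o}|X_i^\top v|,
\end{align*}
whatever the size of $v$, provided that $\|\xi\|_\infty\le\tau/2$. Every term
except $a^2/4$ is positively homogeneous of degree one in $v$, and $\tau$
multiplies only the contaminated coordinates. For a suitable $a$, evaluating the
terms gives $\frac a2\|v\|_\Sigma-\frac{a^2}4\le\frac a3\|v\|_\Sigma$, that is,
$\|v\|_\Sigma\le3a/2$.

\section{Preliminary}\label{s:prelim}

The first lemma is the tangent line bound.

\begin{lemma}\label{l:scalar}
Let $|x|\le\tau/2$ and $0\le a\le\tau/2$. For all $t,b\in\R$,
\begin{align*}
\{\psi(x+t+b)-x\}\,t\ge a|t|-\frac{a^2}4-2\tau|t|\,\mathbf 1\{b\ne0\}.
\end{align*}
\end{lemma}

\begin{proof}
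If $b=0$, the factor in braces is $t$ clipped to the interval
$[-\tau-x,\tau-x]$, which contains $[-a,a]$. The left-hand side is then at least
$\min(t^2,a|t|)\ge a|t|-a^2/4$. If $b\ne0$, it is at least
$-\frac32\tau|t|\ge a|t|-2\tau|t|$.
\end{proof}

The second lemma is Maurey's sampling argument. Let $e_1,\dots,e_d$ be the
standard basis of $\R^d$. For an integer $k\ge1$, let $V_k$ be the set of
averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetitions
allowed. Thus $\#V_k\le(2d)^k$.

\begin{lemma}\label{l:maurey}
If $\|v\|_1=1$, there is a random vector $W\in V_k$ with $\E W=v$ such that, for
every fixed matrix $A$ with $d$ columns,
\begin{align*}
k\,\E\|A(W-v)\|_2^2\le\max_j\|Ae_j\|_2^2-\|Av\|_2^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $Z=\mathrm{sgn}(v_j)e_j$ with probability $|v_j|$, and let $W$ be the average
of $k$ independent copies of $Z$. Then $\E Z=v$, and the left-hand side equals
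$\E\|AZ\|_2^2-\|Av\|_2^2$.
\end{proof}

The third lemma collects the standard bounds on the columns and the noise. For
$\zeta\sim\mathcal N(0,1)$, $t\ge0$ and $x>1$, recall that
\begin{align}\label{e:tails}
\Prob(|\zeta|>t)\le e^{-t^2/2},\qquad \Prob(|\zeta|>1)<0.318,\qquad
\Prob(\chi_n^2>xn)\le(xe^{1-x})^{n/2}.
\end{align}
These are the only tail bounds that we quote. For $\delta\in(0,1)$, consider the
conditions
\begin{align*}
\text{(A1)}\quad&n\ge30\log(2d/\delta),\\
\text{(A2)}\quad&\lambda_o\ge2\sigma\sqrt{\frac{2\log(n/\delta)}n},\qquad
\lambda_s\ge4\rho\sigma\sqrt{\frac{2\log(d/\delta)}n}.
\end{align*}

\begin{lemma}\label{l:noise}
Under {\rm(A1)} and {\rm(A2)}, with probability at least $1-3\delta$,
\begin{align}\label{e:noise}
\max_j\|Xe_j\|_2\le\frac43\rho\sqrt n,\qquad
\|\xi\|_\infty\le\frac\tau2,\qquad
\frac1n\|X^\top\xi\|_\infty\le\frac{\lambda_s}3.
\end{align}
\end{lemma}

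\begin{proof}
We use \eqref{e:tails} and union bounds. With $x=16/9$, the first inequality
fails with probability at most $de^{-n/10}\le\delta$. The second fails with
probability at most $ne^{-\tau^2/(8\sigma^2)}\le\delta$. Given an $X$ that
satisfies the first inequality, each entry of $X^\top\xi/n$ is centered Gaussian
with standard deviation at most $4\rho\sigma/(3\sqrt n)$. The third inequality
then fails with conditional probability at most
$de^{-n\lambda_s^2/(32\rho^2\sigma^2)}\le\delta$.
\end{proof}

\section{Relation between $Xv$ and $\|\Sigma^{1/2}v\|_2$}\label{s:design}

Let
\begin{align*}
\omega=\rho\sqrt{\frac{\log(2d)}n},\qquad
h=\sqrt{\frac{o\log(2en/o)+\log(1/\delta)}n}.
\end{align*}
We prove each of the next two bounds on a set $V_k$ and then average it using
Lemma~\ref{l:maurey}. Both bounds are homogeneous, so we may take $\|v\|_1=1$ in
the proofs. The symbol $\E_W$ denotes expectation over $W$ with $X$ fixed.

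\subsection{Evaluation of $\|Xv\|_1$}

\begin{proposition}\label{p:lower}
Assume {\rm(A1)}. Outside an event of probability at most $\delta$, the first
inequality of \eqref{e:noise} implies
\begin{align*}
\frac1n\|Xv\|_1\ge\frac12\|v\|_\Sigma-4\omega\|v\|_1
\qquad\text{for all }v\in\R^d.
\end{align*}
\end{proposition}

\begin{proof}
For a fixed $w$, we have $Xw\sim\mathcal N(0,\|w\|_\Sigma^2I_n)$. Completing the
square gives $\E e^{-|\zeta|}=e^{1/2}\Prob(|\zeta|>1)$. Hence, by Markov's
inequality,
\begin{align*}
\Prob\left(\|Xw\|_1<\frac n2\|w\|_\Sigma\right)
\le\left(e^{1/2}\E e^{-|\zeta|}\right)^n\le(0.318e)^n\le e^{-0.145n}.
\end{align*}
Take $k=\lceil n/(9\log(2d))\rceil$, so that $\#V_k\le2de^{n/9}$. Outside an
event of probability at most $2de^{n/9-0.145n}\le2de^{-n/30}\le\delta$, we have
$\|Xw\|_1\ge\frac n2\|w\|_\Sigma$ for all $w\in V_k$. Jensen's inequality, the
Cauchy--Schwarz inequality and Lemma~\ref{l:maurey} with $A=X$ now give
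\begin{align*}
\frac12\|v\|_\Sigma\le\frac12\E_W\|W\|_\Sigma\le\frac{\E_W\|XW\|_1}n
\le\frac{\|Xv\|_1}n+\frac{\E_W\|X(W-v)\|_2}{\sqrt n}
\le\frac{\|Xv\|_1}n+\frac{4\rho}{3\sqrt k}.
\end{align*}
The last term is at most $4\omega$.
\end{proof}

\subsection{Evaluation of the contaminated part}

\begin{proposition}\label{p:upper}
With probability at least $1-\delta$, for all $v\in\R^d$ and all
$I\subset\{1,\dots,n\}$ with $\#I\le o$,
\begin{align*}
\frac1{\sqrt n}\sum_{i\in I}|X_i^\top v|
\le2\sqrt o\,\bigl(h\|v\|_\Sigma+\omega\|v\|_1\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Let $U$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $o$ non-zero
entries. The sum over $I$ is at most $\max_{u\in U}u^\top Xv$, and
$\#U\le(2en/o)^o=\delta e^{nh^2}$. Take $k=\lceil nh^2/\log(2d)\rceil$, so that
$\#U\cdot\#V_k\le\delta(2d)^{2k}$. For fixed $u\in U$ and $w\in V_k$, we have
$u^\top Xw\sim\mathcal N(0,o\|w\|_\Sigma^2)$, so the inequality
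\begin{align*}
(u^\top Xw)^2\le4ok\log(2d)\,\|w\|_\Sigma^2
\end{align*}
fails with probability at most $(2d)^{-2k}$. With probability at least
$1-\delta$, it therefore holds for all such pairs. Lemma~\ref{l:maurey} with
$A=\Sigma^{1/2}$ gives
\begin{align*}
k\,\E_W\|W\|_\Sigma^2=k\|v\|_\Sigma^2+k\,\E_W\|W-v\|_\Sigma^2
\le(k-1)\|v\|_\Sigma^2+\rho^2.
\end{align*}
Since $(k-1)\log(2d)\le nh^2$, Jensen's inequality yields, for every $u\in U$,
\begin{align*}
(u^\top Xv)^2\le\E_W(u^\top XW)^2
\le4on\bigl(h^2\|v\|_\Sigma^2+\omega^2\bigr).
\end{align*}
Taking square roots proves the claim.
\end{proof}

\section{Proof of main theorem}\label{s:proof}

\subsection{A general error bound}

\begin{theorem}\label{t:general}
Let
\begin{align*}
a=\frac{5\lambda_s\sqrt s}\kappa+12\lambda_o\sqrt o\,h.
\end{align*}
Assume $\mathrm{RE}(s,5,\kappa)$, {\rm(A1)}, {\rm(A2)} and
\begin{align*}
{\rm(A3)}\quad 2a\le\tau,\qquad12\omega(a+\lambda_o\sqrt o)\le\lambda_s.
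\end{align*}
Then, with probability at least $1-5\delta$, every solution of \eqref{e:lasso}
satisfies $\|\beta^*-\hat\beta\|_\Sigma\le3a/2$.
\end{theorem}

\begin{proof}
The conclusions of Lemma~\ref{l:noise} and Propositions~\ref{p:lower}
and~\ref{p:upper} hold together with probability at least $1-5\delta$. This
event depends only on $(X,\xi)$, so the argument covers every choice of the
adversary.

Let $v=\beta^*-\hat\beta$. Apply Lemma~\ref{l:scalar} with
$(x,t,b)=(\xi_i,X_i^\top v,\sqrt n\,\theta_i^*)$ and average over $i$. By
\eqref{e:residual}, \eqref{e:basic} and \eqref{e:noise},
\begin{align*}
\frac an\|Xv\|_1-\frac{a^2}4
-\frac{2\lambda_o}{\sqrt n}\sum_{i\in I_o}|X_i^\top v|
\le\frac1n(\hat\psi-\xi)^\top Xv
\le\lambda_s(\|v_S\|_1-\|v_{S^c}\|_1)+\frac{\lambda_s}3\|v\|_1.
\end{align*}
Insert Propositions~\ref{p:lower} and~\ref{p:upper} on the left. Their $\ell_1$
terms add up to $4\omega(a+\lambda_o\sqrt o)\|v\|_1$, which is at most
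$\lambda_s\|v\|_1/3$ by (A3). Hence
\begin{align*}
\frac a2\|v\|_\Sigma-\frac{a^2}4
\le4\lambda_o\sqrt o\,h\|v\|_\Sigma
+\frac{\lambda_s}3\bigl(5\|v_S\|_1-\|v_{S^c}\|_1\bigr).
\end{align*}
The last bracket is at most $5\sqrt s\,\|v\|_\Sigma/\kappa$. This is clear if it
is negative. Otherwise the restricted eigenvalue condition applies and gives
$\|v_S\|_1\le\sqrt s\,\|v_S\|_2\le\sqrt s\,\|v\|_\Sigma/\kappa$. By the
definition of $a$, the right-hand side is thus at most $\frac a3\|v\|_\Sigma$,
and $\|v\|_\Sigma\le3a/2$ follows.
\end{proof}

\begin{remark}
Theorem~\ref{t:general} also allows tuning parameters that do not depend on $s$,
$o$ or $\kappa$, as in \citet{DT19}. With equalities in (A2), we have
$\omega\le\lambda_s/(4\sigma)$ and $\tau\ge\sigma$, so (A3) follows from
$a+\lambda_o\sqrt o\le\sigma/3$. This holds when
$\rho^2s\log(d/\delta)/(\kappa^2n)$ and $o\log(n/\delta)/n$ are below a
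numerical constant.
\end{remark}

\subsection{Proof of Theorem~\ref{t:main}}

It remains to compare constants. Condition (A2) follows from \eqref{e:tuning}.
Since $\log(2d)\le2\log d$, condition \eqref{e:size} gives
\begin{align}\label{e:two}
\omega M\le\frac1{64},\qquad \lambda_sM\sqrt{2\log n}\le\frac\tau{40}.
\end{align}
The restricted eigenvalue condition at $v=e_1$ shows that $\kappa\le\rho$, so
$M\ge1/\rho$. Also $\lambda_sM\ge2.5\lambda_o\sqrt o$. From \eqref{e:two} and
$b_1<1/4$ we therefore obtain
\begin{align*}
\log(2d)\le\frac n{64^2},\qquad 2o\log n\le\frac n{100^2},\qquad
\log\frac1\delta\le\frac n{32},\qquad n\ge2e.
\end{align*}
These imply (A1) and $h\le1/4$. By the Cauchy--Schwarz inequality,
\begin{align*}
a+\lambda_o\sqrt o\le\frac{5\lambda_s\sqrt s}\kappa+4\lambda_o\sqrt o
\le\sqrt{5^2+1.6^2}\,\lambda_sM\le\frac{16}3\lambda_sM,
\end{align*}
and both parts of (A3) follow from \eqref{e:two}. Thus Theorem~\ref{t:general}
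applies.

The first and third terms of $g(o)$ show that $g(o)\ge\sqrt2\,h$. By
\eqref{e:tuning}, we have $\sqrt s\,\lambda_s\ge6\lambda_o\sqrt o\,h$, and so
$a\le(5/\kappa+2)\sqrt s\,\lambda_s\le2c_\kappa\sqrt s\,\lambda_s$. This proves
\eqref{e:bound1}.

Finally, suppose that \eqref{e:tuning} holds with equalities, and let $\lesssim$
hide factors that depend only on $\delta,\kappa,\rho,\sigma$. Because $\log d$,
$\log n$ and $\log(n/o)$ are all at least one,
\begin{align*}
\lambda_o\sqrt o\lesssim\sqrt{\frac{o\log n}n}\le1,\qquad
g(o)\lesssim\sqrt{\frac{s\log d}n}+\sqrt{\frac on\log\frac no}.
\end{align*}
Hence
$\sqrt s\,\lambda_s\lesssim\sqrt{s\log d/n}+\lambda_o\sqrt o\,g(o)
\lesssim r_{n,d,s,o}$, and \eqref{e:bound1} gives \eqref{e:bound2}. \qed

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{BRT09}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
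\emph{The Annals of Statistics} \textbf{37} 1705--1732.

\bibitem[Chinot(2020)]{Chi20}
Chinot, G. (2020).
ERM and RERM are optimal estimators for regression problems when malicious
outliers corrupt the labels.
\emph{Electronic Journal of Statistics} \textbf{14}. arXiv:1910.10923.

\bibitem[Dalalyan and Thompson(2019)]{DT19}
Dalalyan, A.~S. and Thompson, P. (2019).
Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized
Huber's $M$-estimator.
In \emph{Advances in Neural Information Processing Systems 32} 13188--13198.

\bibitem[Diakonikolas et~al.(2026)]{DGKPX26}
Diakonikolas, I., Gao, C., Kane, D.~M., Pensia, A. and Xie, D. (2026).
Robust regression with adaptive contamination in response: optimal rates and
computational barriers. arXiv:2604.04228.

\bibitem[Gao(2020)]{Gao20}
Gao, C. (2020).
Robust regression via mutivariate regression depth.
\emph{Bernoulli} \textbf{26} 1139--1170.

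\bibitem[Karmalkar and Price(2018)]{KP18}
Karmalkar, S. and Price, E. (2018).
Compressed sensing with adversarial sparse noise via L1 regression.
arXiv:1809.08055.

\bibitem[Kim and Lavaei(2026)]{KL26}
Kim, J. and Lavaei, J. (2026).
Huber-based robust system identification with near-optimal guarantees across
independent and adversarial regimes. arXiv:2603.27586.

\bibitem[Minsker et~al.(2022)]{MNW22}
Minsker, S., Ndaoud, M. and Wang, L. (2022).
Robust and tuning-free sparse linear regression via square-root Slope.
arXiv:2210.16808.

\bibitem[Nguyen and Tran(2013)]{NT13}
Nguyen, N.~H. and Tran, T.~D. (2013).
Robust Lasso with missing and grossly corrupted observations.
\emph{IEEE Transactions on Information Theory} \textbf{59} 2036--2058.

\bibitem[Oliveira(2013)]{Oli13}
Oliveira, R.~I. (2013).
The lower tail of random quadratic forms, with applications to ordinary least
squares and restricted eigenvalue properties. arXiv:1312.2903.

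\bibitem[Pisier(1981)]{Pis81}
Pisier, G. (1981).
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e 5,
\'Ecole Polytechnique.

\bibitem[Rudelson and Zhou(2011)]{RZ11}
Rudelson, M. and Zhou, S. (2011).
Reconstruction from anisotropic random measurements. arXiv:1106.1151.

\bibitem[Sasai and Fujisawa(2020a)]{SF20a}
Sasai, T. and Fujisawa, H. (2020a).
Robust estimation with Lasso when outputs are adversarially contaminated.
arXiv:2004.05990.

\bibitem[Sasai and Fujisawa(2020b)]{SF20b}
Sasai, T. and Fujisawa, H. (2020b).
Adversarial robust low rank matrix estimation: compressed sensing and matrix
completion. arXiv:2010.13018.

\bibitem[Sasai and Fujisawa(2025)]{SF25}
Sasai, T. and Fujisawa, H. (2025).
An easily tunable approach to robust and sparse high-dimensional linear
regression. arXiv:2506.12591.

\bibitem[She and Owen(2011)]{SO11}
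She, Y. and Owen, A.~B. (2011).
Outlier detection using nonconvex penalized regression.
\emph{Journal of the American Statistical Association} \textbf{106} 626--639.

\bibitem[Thompson(2020)]{Tho20}
Thompson, P. (2020).
Outlier-robust sparse/low-rank least-squares regression and robust matrix
completion. arXiv:2012.06750.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society: Series B} \textbf{58} 267--288.

\end{thebibliography}
\end{document}
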